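# Minimax Rates for Truncated Density Estimation from Boundary Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated density can be fitted without a formula for its truncation boundary, by using random points on that boundary instead. It has not been known how many such points are needed, or how best to use them. We answer both questions for exponential families in any fixed dimension $d\ge2$, on bounded domains with volume bounded below and surface area at most $\Gamma$. No smoothness of the boundary is assumed. With $n$ data points, $m$ uniform boundary points and $\Gamma^d\le n/\log^2n$, the minimax error is, up to constants,
$$
\frac1{\sqrt n}+\min\left\{\Big(\frac{\Gamma^d}{n^2}\Big)^{\frac1{d+2}},\ \Big(\frac{\Gamma^d}{m\log n}\Big)^{\frac1{d-1}}\right\}.
$$
The maximum likelihood estimator that knows the domain can be matched to first order, uniformly over domains, if and only if $m\log n\gg\Gamma^dn^{(d-1)/2}$. The logarithm is attained by an approximate Stein class with *signed* weights, in which the sampled parts of the boundary compensate for the parts that were missed.

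## 1 Introduction

Data are truncated when they are recorded only inside a domain $V\subset\mathbb R^d$. An unnormalised model $\bar p_\theta$ then gives the data density
$$
q(x)=\frac{\bar p_{\theta^\star}(x)\mathbf 1_V(x)}{Z_V(\theta^\star)},\qquad Z_V(\theta)=\int_V\bar p_\theta(x)\,dx .
$$
Maximum likelihood estimation (MLE) needs $V$ in order to compute $Z_V$. Truncated score matching (Liu et al., 2022) and the bounded-domain kernelised Stein discrepancy (Xu, 2022) avoid $Z_V$, but need a function that vanishes on $\partial V$.

Williams and Liu (2023) observed that examples of borderline cases can be easier to obtain than a description of $\partial V$. Their truncated kernelised Stein discrepancy (TKSD) uses only $m$ points sampled from the boundary. Their consistency theorem, however, sends $m\to\infty$ before $n$ grows, and the choice of $m$ is left open. One would like to know when boundary samples help at all, and when they are as good as knowing $V$.

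In this paper, we determine the best accuracy that any estimator can achieve from such data. The contributions are as follows.

- We find the minimax rate in $n$, $m$ and $\Gamma$, with no logarithmic gap (Theorem 5.6).
- We give a necessary and sufficient condition on $m$ for matching the MLE that knows $V$ (Theorem 5.7).
- We construct an approximate Stein class that attains these limits (Theorem 4.3). Its error can be of smaller order than the error of any reconstruction of $V$ (Proposition 5.8).

For fixed $\Gamma$, the results give the following orders of magnitude.

| Dimension | Error when $m=0$ | $m$ beyond which the rate improves | $m$ needed for error $n^{-1/2}$ |
|---|---|---|---|
| $2$ | $n^{-1/2}$ | never improves | $0$ |
| $3$ | $n^{-2/5}$ | $n^{4/5}/\log n$ | $n/\log n$ |
| $d\ge3$ | $n^{-2/(d+2)}$ | $n^{2(d-1)/(d+2)}/\log n$ | $n^{(d-1)/2}/\log n$ |

## 2 Problem Setup

**The Problem.** Fix $d\ge2$ and $\alpha\in(0,1/2]$, and let $\Omega=[0,1]^d$. Write $|A|$ for volume and $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure. The unknown domain belongs to
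$$
\mathcal V(\Gamma)=\{V\subset(0,1)^d\text{ open}:\ |V|\ge\alpha,\ \mathcal H(\partial V)\le\Gamma\}.
$$
The model is $\bar p_\theta=\exp(T_0+\langle\theta,T\rangle)$, with $\theta\in\Theta\subset\mathbb R^k$.

**Assumption 2.1.** The set $\Theta$ is compact and convex with nonempty interior. The functions $T_0$ and $T$ are Lipschitz on $\Omega$. No nontrivial linear combination of $1,T_1,\dots,T_k$ vanishes on a set of positive volume.

Gaussian models with unknown mean and covariance are an example. We observe $X_1,\dots,X_n\sim q$ and $X_1',\dots,X_m'\sim\mu$, all independent, where $\mu$ is uniform on $\partial V$. Uniform sampling and finite surface area are the conditions of Proposition 5.3 of Williams and Liu (2023). Our upper bounds hold for every probability measure $\mu$ on $\Omega$ satisfying
$$
\mathcal H(A\cap\partial V)\le\Gamma\mu(A)\quad\text{for all Borel }A. \tag{1}
$$
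They therefore allow an unknown non-uniform sampling law, and even points that are not on the boundary.

**The Aims.** We seek the order of
$$
R(n,m,\Gamma)=\inf_{\hat\theta}\ \sup_{\theta^\star\in\Theta,\,V\in\mathcal V(\Gamma)}\big(\mathbb E\|\hat\theta-\theta^\star\|^2\big)^{1/2}.
$$
We also ask when an estimator can match the *oracle MLE* $\tilde\theta$, which maximises the likelihood over $\Theta$ with $V$ known.

Throughout, we assume $4d\le\Gamma\le(n/\log^2n)^{1/d}$ and write
$$
a=\frac1{d-1},\qquad \varepsilon_D=\Big(\frac{\Gamma^d}{n^2}\Big)^{\frac1{d+2}},\qquad \varepsilon_B=\Big(\frac{\Gamma^d}{m\log n}\Big)^{a},
$$
with $\varepsilon_B=\infty$ if $m=0$. Note that $n^{-1/2}\le\varepsilon_D\le n^{-1/(2d)}$.

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, $\alpha$ and the model. We take $n$ larger than such a constant. Grid cubes are taken half-open, so that each grid partitions $\Omega$. We write $P_nf=n^{-1}\sum_if(X_i)$.

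## 3 Background

### 3.1 Stein Identities on Truncated Domains

A Stein identity states that $\mathbb E_q[\mathcal Sf]=0$ for all $f$ in some class. On a truncated domain, integration by parts leaves a boundary term. Liu et al. (2022) and Xu (2022) remove it with a weight that vanishes on $\partial V$.

Williams and Liu (2023) introduced *approximate Stein classes*, for which $\mathbb E_q[\mathcal S_mf]=O_P(\varepsilon_m)$ for each $f$, where the operator may depend on $m$. TKSD uses kernel functions that vanish at the sampled points, and its analysis relies on those points being dense in $\partial V$. A bound on area does not ensure this, because a small isolated piece of the boundary will usually be missed. Such pieces turn out to determine the minimax rate.

### 3.2 Estimation with an Unknown Domain

Without boundary information, estimation is impossible for arbitrary $V$ (Daskalakis et al., 2018). For bounded Gaussian surface area, $d^{\mathrm{poly}(1/\varepsilon)}$ samples suffice for error $\varepsilon$ (Kontonis et al., 2019; Lee et al., 2024). Diakonikolas et al. (2024) give a corresponding statistical query lower bound. Vári-Kakas and Wiedmer (2026) obtain the parametric rate when the boundary is algebraic of bounded degree. These works concern growing dimension. They do not use boundary samples, and they do not give the fixed-dimension rate under an area bound.

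Our lower bound uses random deletion of cells to imitate a change of parameter, an idea found in Daskalakis et al. (2018) and Kontonis et al. (2019). For smooth or convex supports, it is known that functionals can be easier to estimate than the support itself (Gayraud, 1997; Baldin and Reiß, 2016).

### 3.3 Estimating the Unseen

Alternating combinations of counts can correct for species absent from a sample (Good and Toulmin, 1956). In support size estimation and related problems, this gains a logarithmic factor in the sample size, and moment matching shows that the gain is optimal (Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019). We adapt both ideas, with small holes in $V$ in the role of species.

### 3.4 The Relative Isoperimetric Inequality

For a cube $Q\subset\Omega$, define its *defect* $D(Q)=\min\{|Q\cap V|,|Q\setminus V|\}$. The relative isoperimetric inequality states that $D(Q)^{(d-1)/d}\le C_d\,\mathcal H(\partial V\cap\operatorname{int}Q)$, where $C_d$ depends only on $d$ (Ambrosio et al., 2000, Chapter 3). Put $\Lambda=C_d\Gamma$ and $S=(1,T)$.

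**Lemma 3.1.** *Let $V\in\mathcal V(\Gamma)$ and let $\mu$ satisfy (1).*

*(a) Every cube $Q\subset\Omega$ has $D(Q)\le(\Lambda\mu(Q))^{1+a}$.*

*(b) For a grid of side $s$, $\sum_QD(Q)\le\Lambda s$.*

*(c) $\int_VSS^\top dx\succeq cI$.*

The short proof is in Appendix A.1.

## 4 Approximate Stein Classes with Signed Weights

As in Gutmann and Hyvärinen (2012), we treat the normalising constant as a parameter. Let
$$
p_\beta=\exp(T_0+\langle\beta,S\rangle),\qquad\beta^\star=(-\log Z_V(\theta^\star),\theta^\star),\qquad p^\star=p_{\beta^\star},
$$
so that $q=p^\star\mathbf 1_V$. Let $\mathcal B=[-b_0,b_0]\times\Theta$, where $b_0\ge1+|\log Z_V(\theta)|$ for all $\theta$ and $V$. There are known constants $c_\pm>0$ with $c_-\le p_\beta\le c_+$ on $\Omega$ for all $\beta\in\mathcal B$.

For a bounded weight $w$, define $\mathcal S_wf=wf-\int_\Omega wfp^\star$. Then
$$
\mathbb E_q[\mathcal S_wf]=-\int_{\Omega\setminus V}wfp^\star . \tag{2}
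$$
This is an exact Stein identity if $w$ vanishes outside $V$. We cannot arrange that, since some holes receive no boundary point. Instead we make (2) small by cancellation. Missed holes keep weight one, and holes that were hit receive weights that offset them on average.

**Lemma 4.1.** *For $J>0$ and integers $j\ge0$, let*
$$
\omega(j)=\frac{2\,j!\,(-4J)^j}{(2j+2)!}.
$$
*Then $\omega(0)=1$ and $|\omega(j)|\le e^{4J}$. If $N\sim\mathrm{Poi}(\lambda)$ with $\lambda>0$, then*
$$
0\le\mathbb E\,\omega(N)=e^{-\lambda}\frac{\sin^2\sqrt{J\lambda}}{J\lambda}\le(J\lambda)^{-a},\qquad\operatorname{Var}\omega(N)\le4e^{8J}\lambda .
$$

This is a power series calculation, given in Appendix A.2. The factor $\lambda^{-a}$ cancels the extra power in Lemma 3.1(a), which lets us treat small holes of all sizes at once. Large holes are removed first by a stopping rule of Calderón–Zygmund type.

For the rest of this section, suppose that $1/n\le\varepsilon_B\le n^{-1/(2d)}$. Set
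$$
m_1=\lfloor m/2\rfloor,\qquad\eta=\min\{2^{-d-2},\,c_-/(8c_+)\},\qquad J=\frac{\log n}{64d}.
$$
Let $h$ be the smallest power of two with $m_1\eta h^{d-1}\ge8(d+3)\Lambda\log n$. Let $\rho$ be the smallest power of two with $\rho\ge h$ and $n\rho^d\ge(\log n)^{3/2}$. Dyadic cubes of side $h$ are called *leaves*, and those of side $\rho$ are called *roots*.

**Definition 4.2.** The weight $w$ is constructed in three steps.

1. A dyadic cube of side $s\in[h,\rho]$ is *sparse* if it contains at most $m_1\eta s^{d-1}/(2\Lambda)$ of the first $m_1$ boundary points. A root is *occupied* if it contains at least $c_-n\rho^d/2$ data points.
2. A leaf is *selected* if its root is occupied and every dyadic cube from the leaf up to the root, inclusive, is sparse.
3. Draw $\nu\sim\mathrm{Poi}(m/4)$, and let $N_Q$ be the number of the next $\nu$ boundary points that lie in $Q$. Set
$$w=\sum_{Q\text{ selected}}\omega(N_Q)\mathbf 1_Q .$$
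If fewer than $\nu$ points remain, set $w=0$.

**Theorem 4.3.** *Let $\gamma_n=(\log n)^{-1/(2d)}$. There is an event $E$ with $\mathbb P(E^c)\lesssim n^{-2}$ on which $\int_\Omega(w-\mathbf 1_V)^2\lesssim\gamma_n$. Moreover, for each measurable $f$ with $|f|\le1$,*
$$
\mathbb E\Big[\mathbf 1_E\Big(\int_{\Omega\setminus V}wf\Big)^2\Big]\lesssim\varepsilon_B^2,\qquad
\mathbb E\Big[\mathbf 1_E\big((P_n-\mathbb E_q)[(w-1)f]\big)^2\Big]\lesssim\frac{\gamma_n}n . \tag{3}
$$

The proof is in Appendix A.3. By (2) and (3), the bounded measurable functions form an approximate Stein class for $\mathcal S_w$, with error $O_P(\varepsilon_B)$.

## 5 Optimal Truncated Density Estimation

### 5.1 Estimation with Boundary Samples

Let $\hat\beta_B$ minimise over $\mathcal B$ the loss
$$
L_w(\beta)=\int_\Omega wp_\beta-P_n[w\langle\beta,S\rangle].
$$
Its gradient at $\beta^\star$ is $-P_n[\mathcal S_wS]$. The integral is over known cubes, so $V$ is not needed. If $\varepsilon_B<1/n$, we first discard just enough boundary points to have $\varepsilon_B\ge1/n$.

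Write $L_V$ for the same loss with $w=\mathbf 1_V$, and $\tilde\beta$ for its minimiser. Minimising first over the normalising parameter shows that the $\theta$-component of $\tilde\beta$ is the oracle MLE.

**Theorem 5.1.** *We have $\mathbb E\|\tilde\beta-\beta^\star\|^2\lesssim1/n$. If $\varepsilon_B\le n^{-1/(2d)}$, then*
$$
\mathbb E\|\hat\beta_B-\tilde\beta\|^2\lesssim\varepsilon_B^2+\gamma_n/n .
$$

This follows from Theorem 4.3 and strong convexity (Appendix A.4).

### 5.2 Estimation without Boundary Samples

The identity $q^2=p^\star q$ holds on every domain, and integrals against $q^2$ can be estimated from pairs of nearby data points. Take the grid of side $s=1/\lceil\Gamma/\varepsilon_D\rceil$, and define
$$
U_n[f]=\frac1{n(n-1)s^d}\sum_{i\ne j}f(X_i)\,\mathbf 1\{X_i,X_j\text{ lie in the same cube}\}.
$$
Let $\hat\beta_D$ minimise over $\mathcal B$ the convex loss $L_D(\beta)=U_n[1/p_\beta]+\langle\beta,P_nS\rangle$.

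**Theorem 5.2.** $\mathbb E\|\hat\beta_D-\beta^\star\|^2\lesssim\varepsilon_D^2$.

The proof is in Appendix A.5. Kontonis et al. (2019) also use a loss involving the reciprocal of the model density. The exponent $2/(d+2)$ is the classical one for quadratic functionals at smoothness $1/2$ (Bickel and Ritov, 1988; Birgé and Massart, 1995).

### 5.3 Indistinguishable Domains

For the lower bound, we imitate a change in $\theta$ by removing many small cubes from $V$. Removing cubes adds surface area, which the boundary sample could detect. To hide it, we let the surface of each hole count with a random *multiplicity* $M\ge1$.

The next lemma shows that such holes can imitate a population in which a fixed proportion of the holes have no surface at all. Write $\Delta$ for the point mass at zero and $|\sigma|$ for the total mass of a measure.

**Lemma 5.3.** *There is an absolute constant $C_0$ with the following property. For each integer $K\ge2$, there are finitely supported positive measures $\sigma_\pm$ on $[1,K^2]$ with*
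$$
|\sigma_+|=1+|\sigma_-|,\qquad\int M\,(\sigma_++\sigma_-)(dM)\le C_0,
$$
*such that, for $0<b\le1/(4eK)$, the measures $G_\pm=\int\mathrm{Poi}(bM)\,\sigma_\pm(dM)$ satisfy*
$$
\|G_+-G_--\Delta\|_{\ell^1}\le C_02^{-K}.
$$

This is moment matching in the manner of Wu and Yang (2019). The explicit measures, given in Appendix A.6, adapt the dual polynomial of Špalek (2008).

Multiplicities must then be realised by ordinary domains with uniform boundary sampling. Fix a grid on $\Omega$. A *configuration* $(U,\zeta)$ consists of:

- a union $U$ of grid cubes with $|U|\ge3/4$;
- a measure $\zeta=\sum_FM_F\,\mathcal H|_F$ on the faces of the grid, with $M_F\ge0$, with $|\zeta|\le3\Gamma/4$, and with $M_F\ge1$ whenever $F$ separates $U$ from $\mathbb R^d\setminus U$.

Its *ideal sample* consists of $n$ points from $\bar p_\theta$ truncated to $U$ and $m$ points from $\zeta/|\zeta|$, all independent.

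**Lemma 5.4.** *Fix $n$, $m$, $\iota>0$ and finitely many configurations on one grid. There is a single Markov kernel $\Pi$, and for each configuration a random $V\in\mathcal V(\Gamma)$ with $|V\triangle U|\le\iota$, such that the following holds for all $\theta$. The law of the observations from $(\theta,V)$, averaged over $V$, is within total variation $\iota$ of the law of the ideal sample passed through $\Pi$.*

The proof replaces each face by thin stacks of sheets at random heights (Appendix A.7).

Fix an interior point $\theta^-$ of $\Theta$, and let $e_1$ be the first coordinate vector.

**Theorem 5.5.** *There are constants $c_2,C>0$ such that the following holds. Let $1/n\le\varepsilon\le\min\{\varepsilon_D,\varepsilon_B\}$ and $\theta^+=\theta^-+c_2\varepsilon e_1$. There are random domains $V^\pm\in\mathcal V(\Gamma)$ with $|\Omega\setminus V^\pm|\le\varepsilon$ for which the averaged laws $\mathbb P^\pm$ of the observations from $(\theta^\pm,V^\pm)$ satisfy*
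$$
\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le C(\varepsilon/\varepsilon_D)^{(d+2)/2}+o(1).
$$
*The last term tends to zero as $n\to\infty$, uniformly in $m$, $\Gamma$ and $\varepsilon$.*

Holes of a single size do not suffice in our construction, because the variation of the density within a cube can still reveal $\theta$. Appendix A.8 uses $2d$ nested sizes.

### 5.4 Minimax Analysis

We can now state the main results.

**Theorem 5.6 (Minimax rate).** *Under Assumption 2.1, for all $m\ge0$ and $4d\le\Gamma\le(n/\log^2n)^{1/d}$,*
$$
R(n,m,\Gamma)\asymp\frac1{\sqrt n}+\min\left\{\Big(\frac{\Gamma^d}{n^2}\Big)^{\frac1{d+2}},\ \Big(\frac{\Gamma^d}{m\log n}\Big)^{\frac1{d-1}}\right\}.
$$
*The rate is attained by the $\theta$-component of $\hat\beta_B$ if $\varepsilon_B\le\varepsilon_D$, and by that of $\hat\beta_D$ otherwise.*

**Theorem 5.7 (Oracle efficiency).** *Let $m$ and $\Gamma$ vary with $n$ in the same range. There is an estimator with $\sqrt n(\hat\theta-\tilde\theta)\to0$ in probability, uniformly over $\Theta\times\mathcal V(\Gamma)$, if and only if*
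$$
\frac{m\log n}{\Gamma^d\,n^{(d-1)/2}}\longrightarrow\infty .
$$

These are proved in Appendices A.9 and A.10. For a planar domain with bounded boundary length, the rate $n^{-1/2}$ therefore needs no boundary points. Uniformly matching the oracle needs $m\gg\sqrt n/\log n$ of them.

Recovering the domain itself is harder.

**Proposition 5.8.** *For every estimator $\hat V$ of the domain, even with $\theta^\star$ known,*
$$
\sup_{V\in\mathcal V(\Gamma)}\mathbb E|\hat V\triangle V|\gtrsim\min\big\{\Gamma n^{-1/d},\ (\Gamma^d/m)^{1/(d-1)}\big\}.
$$

The proof is in Appendix A.11. For fixed $\Gamma$ and $d\ge3$, this bound exceeds the error for $\theta^\star$ by a power of $n$ when $m=0$. It exceeds it by $(\log n)^{1/(d-1)}$ when the minimax rate is $\varepsilon_B$.

## 6 Discussion

Under a bound on surface area, boundary samples leave the minimax rate unchanged until $m\log n$ exceeds $\Gamma^{3d/(d+2)}n^{2(d-1)/(d+2)}$. Beyond that point the error is $\varepsilon_B$, until it reaches $n^{-1/2}$. The lower bound applies to every method, including TKSD with any kernel. The upper bounds also cover the log normalising constant, and they tolerate any boundary sampling law satisfying (1).

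The results have limits. The dimension is fixed, the constants may grow quickly with it, and the estimators use the bound $\Gamma$. We have not treated $\Gamma^d>n/\log^2n$ or models outside exponential families. The rates are worst-case over domains that may have many small holes, and more regular domains can need far fewer boundary points. Finally, our constants were chosen for the proofs, and we have not evaluated the estimators experimentally.

## A Proofs

### A.1 Proof of Lemma 3.1

Part (a) combines the relative isoperimetric inequality with (1). For (b), use $D(Q)^{1/d}\le s$ to get $D(Q)\le s\Lambda\mu(Q)$, and sum over $Q$.

If (c) fails, there are unit vectors $v_j\to v$ and sets with $|V_j|\ge\alpha$ such that $\int_{V_j}\langle v_j,S\rangle^2\to0$. Since $S$ is bounded, also $\int_{V_j}\langle v,S\rangle^2\to0$. By Assumption 2.1, some $r>0$ has $|\{|\langle v,S\rangle|\le r\}|\le\alpha/2$. The last integrals are then at least $r^2\alpha/2$, a contradiction. ∎

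### A.2 Proof of Lemma 4.1

Since $2(j!)^2\le(2j+2)!$, we have $|\omega(j)|\le(4J)^j/j!\le e^{4J}$. The formula for the mean follows from
$$
\frac{\sin^2z}{z^2}=\sum_{j\ge0}\frac{2(-4z^2)^j}{(2j+2)!}
$$
with $z^2=J\lambda$. The mean is at most $\min\{1,(J\lambda)^{-1}\}\le(J\lambda)^{-a}$, because $0<a\le1$. Finally,
$$
\operatorname{Var}\omega(N)\le\mathbb E(\omega(N)-1)^2\le4e^{8J}\,\mathbb P(N\ge1)\le4e^{8J}\lambda.\qquad∎
$$

### A.3 Proof of Theorem 4.3

The definitions give $h\asymp(\Gamma\log n/m)^a=\varepsilon_B(\log n)^{2a}/\Gamma$. The assumed ranges of $\varepsilon_B$ and $\Gamma$ then give
$$
m\ge\frac{n^{1/4}}{\log n},\qquad h^{-d}\lesssim n^{d+1},\qquad mh^d\lesssim\varepsilon_B\log^3n,\qquad\Gamma\rho\lesssim\gamma_n. \tag{4}
$$
Also $e^{8J}=n^{1/(8d)}$.

**Light cubes.** Call a dyadic cube $Q$ of side $s$ *light* if $\Lambda\mu(Q)\le\eta s^{d-1}$. Its *type* is *inner* if $|Q\setminus V|\le|Q\cap V|$, and *outer* otherwise.

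By Lemma 3.1(a), a light cube has $D(Q)\le\eta|Q|$. This is at most a quarter of the volume of a child of $Q$. Hence every child of a light cube has the same type as its parent.

**The good event.** Let $E_1$ be the event that every sparse cube is light. By the Chernoff bound, a non-light cube of side $s\ge h$ is sparse with probability at most
$$
\exp\big(-m_1\eta s^{d-1}/(8\Lambda)\big)\le n^{-d-3}.
$$
There are at most $2h^{-d}$ such cubes, so $\mathbb P(E_1^c)\lesssim n^{-2}$.

Let $E_2$ be the event that each light root is occupied exactly when it is inner. A light inner root has $q$-mass at least $\frac78c_-\rho^d$. A light outer root has $q$-mass at most $\frac18c_-\rho^d$. Chernoff bounds give $\mathbb P(E_2^c)\le\rho^{-d}e^{-cn\rho^d}\lesssim n^{-2}$.

Let $E_3=\{\nu\le m-m_1\}$, so that $\mathbb P(E_3^c)\le e^{-cm}\lesssim n^{-2}$. Put $E=E_1\cap E_2\cap E_3$.

**A weight independent of the data.** Define $w^*$ as in Definition 4.2, with "occupied" replaced by "inner". If $E_3$ fails, complete its definition using additional independent draws from $\mu$. Let $W$ be the union of the leaves selected for $w^*$. Then:

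- $w=w^*$ on $E$;
- $w^*$ is independent of $X_1,\dots,X_n$;
- the counts $N_Q\sim\mathrm{Poi}(m\mu(Q)/4)$ are independent of each other and of the first $m_1$ boundary points, which determine $W$ and $E_1$.

**The $L^2$ bound.** Suppose $E_1$ holds. If every cube from a leaf $Q$ up to its root is sparse, then $Q$ has the type of its root. Such a leaf lies in $W$ exactly when it is inner, and it contributes $D(Q)$ to $|W\triangle V|$. In particular,
$$
|Q\setminus V|=D(Q)\quad\text{for every leaf }Q\subset W. \tag{5}
$$
The remaining leaves lie in maximal non-sparse cubes. These cubes are disjoint, so counting the points in them shows that their sides satisfy $\sum_js_j^{d-1}\le2\Lambda/\eta$. Their total volume is at most $2\Lambda\rho/\eta$. With Lemma 3.1(b) and (4),
$$
|W\triangle V|\le\Lambda h+2\Lambda\rho/\eta\lesssim\gamma_n .
$$
On $E_3$, at most $m$ leaves have $N_Q\ne0$, so
$$
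\int(w^*-\mathbf 1_W)^2\le4e^{8J}mh^d\lesssim n^{1/(8d)}\varepsilon_B\log^3n\lesssim\gamma_n .
$$
Thus $\int(w^*-\mathbf 1_V)^2\lesssim\gamma_n$ on $E_1\cap E_3$.

Given the boundary points and $\nu$, the variable $(P_n-\mathbb E_q)[(w^*-1)f]$ is centred, with variance at most $c_+n^{-1}\int(w^*-\mathbf 1_V)^2$. This proves the second bound in (3).

**The cancellation.** Condition on the first $m_1$ boundary points, and suppose $E_1$ holds. Write
$$
Y=\int_{\Omega\setminus V}w^*f=\sum_{Q\subset W}\omega(N_Q)\int_{Q\setminus V}f .
$$
Leaves with $\mu(Q)=0$ contribute nothing, by (5) and Lemma 3.1(a). For the others, the same two facts and Lemma 4.1 give
$$
|\mathbb EY|\le\sum_Q\Big(\frac{Jm\mu(Q)}4\Big)^{-a}(\Lambda\mu(Q))^{1+a}\le\Lambda^{1+a}\Big(\frac4{Jm}\Big)^a\lesssim\varepsilon_B,
$$
where we used $1+a=da$. By independence and (4),
$$
\operatorname{Var}Y\le e^{8J}mh^{2d}=\frac{n^{1/(8d)}(mh^d)^2}{m}\lesssim n^{1/16-1/4}(\log n)^7\varepsilon_B^2\lesssim\varepsilon_B^2 .
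$$
Hence $\mathbb E[\mathbf 1_{E_1}Y^2]\lesssim\varepsilon_B^2$, which proves the first bound in (3). ∎

### A.4 Proof of Theorem 5.1

Suppose $\nabla^2L\succeq\kappa I$ on $\mathcal B$, and $\hat\beta$ minimises $L$ over $\mathcal B$. First-order optimality gives
$$
\kappa\|\beta-\hat\beta\|^2\le\langle\nabla L(\beta),\beta-\hat\beta\rangle\quad\text{for all }\beta\in\mathcal B. \tag{6}
$$
By Lemma 3.1(c), $\nabla^2L_V=\int_VSS^\top p_\beta\succeq cI$. Since $\nabla L_V(\beta^\star)=-(P_n-\mathbb E_q)S$, inequality (6) gives $\mathbb E\|\tilde\beta-\beta^\star\|^2\lesssim1/n$.

Put $G=L_w-L_V$. On $E$,
$$
\|\nabla^2G(\beta)\|=\Big\|\int(w-\mathbf 1_V)SS^\top p_\beta\Big\|\lesssim\sqrt{\gamma_n}\quad\text{for all }\beta\in\mathcal B,
$$
so $L_w$ is also strongly convex. Apply (6) to $L_w$ at $\beta=\tilde\beta$, and use $\langle\nabla L_V(\tilde\beta),\tilde\beta-\hat\beta_B\rangle\le0$. On $E$ this gives
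$$
\|\hat\beta_B-\tilde\beta\|\lesssim\|\nabla G(\tilde\beta)\|\lesssim\|\nabla G(\beta^\star)\|+\sqrt{\gamma_n}\,\|\tilde\beta-\beta^\star\|.
$$
Moreover,
$$
\nabla G(\beta^\star)=\int_{\Omega\setminus V}wSp^\star-(P_n-\mathbb E_q)[(w-1)S].
$$
Now square, take expectations, and apply (3) to each coordinate. The event $E^c$ contributes $O(n^{-2})$ because $\mathcal B$ is bounded. Discarding boundary points also adds at most $O(n^{-2})$ to the bound. ∎

### A.5 Proof of Theorem 5.2

Let $q_s(x)$ be the average of $q$ over the grid cube containing $x$. Then $\mathbb EU_n[f]=\int fqq_s$.

Since $p^\star$ is Lipschitz, $q_s(x)=p^\star(x)|Q\cap V|/|Q|+O(s)$ for $x\in Q$. Therefore
$$
\int_V|q_s-p^\star|\lesssim s+\sum_Q\frac{|Q\cap V|\,|Q\setminus V|}{|Q|}\le s+\sum_QD(Q)\lesssim\Gamma s .
$$
For $|f|\le1$, the symmetrised kernel of $U_n[f]$ has conditional mean bounded by $c_+$, and second moment at most $c_+s^{-d}$. The variance formula for U-statistics gives $\operatorname{Var}U_n[f]\lesssim1/n+1/(n^2s^d)$. Consequently,
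$$
\mathbb E\Big(U_n[f]-\int_Vf\,(p^\star)^2\Big)^2\lesssim\Gamma^2s^2+\frac1n+\frac1{n^2s^d}\lesssim\varepsilon_D^2 . \tag{7}
$$

We have $\nabla L_D(\beta^\star)=P_nS-U_n[S/p^\star]$. Applying (7) to the coordinates of $S/p^\star$ gives $\mathbb E\|\nabla L_D(\beta^\star)\|^2\lesssim\varepsilon_D^2$.

Also $\nabla^2L_D\succeq U_n[SS^\top]/c_+$ throughout $\mathcal B$. By (7), Lemma 3.1(c) and Markov's inequality, this matrix is at least $cI$ outside an event of probability $O(\varepsilon_D^2)$. The result follows from (6) and the boundedness of $\mathcal B$. ∎

### A.6 Proof of Lemma 5.3

Take the nodes $\mathcal X=\{2,3\}\cup\{1,4,9,\dots,K^2\}$, and let
$$
c_x=\prod_{y\in\mathcal X\setminus\{x\}}\frac y{y-x}.
$$
By Lagrange interpolation, $\sum_xc_xP(x)=P(0)$ for every polynomial $P$ of degree at most $K$. Let $\sigma_\pm$ be the positive and negative parts of the signed measure with mass $c_x$ at $x$. Taking $P=1$ gives $|\sigma_+|=1+|\sigma_-|$.

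Direct calculation gives
$$
|c_{j^2}|=\frac{2(K!)^2}{(K-j)!\,(K+j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}\le\frac{12}{|(j^2-2)(j^2-3)|}.
$$
The weights at $x=2$ and $x=3$ are bounded uniformly in $K$, because $\prod_{j\ge1}j^2/|j^2-x|$ converges. Hence $\sum_xx|c_x|\le C_0$.

Now expand each Poisson probability $e^{-bM}(bM)^i/i!$ in powers of $bM$. In $G_+-G_--\Delta$, all powers up to $K$ cancel. The absolute values of the coefficients of $(bM)^j$ sum over $i$ to $2^j/j!$. Therefore
$$
\|G_+-G_--\Delta\|_{\ell^1}\le C_0\sum_{j>K}\frac{(2bK^2)^j}{j!}\le C_0\sum_{j>K}(2ebK)^j\le C_02^{-K}.\qquad∎
$$

### A.7 Proof of Lemma 5.4

In this proof, $n$, $m$ and the configurations are fixed, and implied constants may depend on them. We let $r\to0$ along values that divide the side of the grid.

**Construction.** For each face $F$, fix a unit normal $u_F$, pointing into $\Omega$ if $F\subset\partial\Omega$. Divide $F$ into patches of side $r$, and discard those that touch its relative boundary. Over each remaining patch $P$, form the column $P+(0,r^2)u_F$. For small $r$ these columns are disjoint, and each lies in one grid cube.

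For each patch $P\subset F$, independently draw an integer $N_P\in[0,M_F+2]$ with mean $M_F$. Require $N_P$ to be odd if $F$ separates $U$ from its complement, and even otherwise. This is possible by mixing two consecutive integers of the required parity, since $M_F\ge1$ in the odd case.

Place $N_P$ translates of $P$, called *sheets*, at independent uniform heights in the column. Starting from $\mathbf 1_U$, switch the value of the indicator at each sheet while descending the column. By the choice of parity, the value at the foot of the column equals the value on the other side of $F$. Let $V$ be the interior of the closure of the resulting union of boxes.

**Geometry.** We have $|V\triangle U|=O(r^2)$. The boundary of $V$ consists of all the sheets, together with parts of the column walls and of the discarded patches. These extra parts have area $O(r)$.

By the law of large numbers, the sheet area $r^{d-1}\sum_PN_P$ tends to $|\zeta|\le3\Gamma/4$ in probability. Thus $V\in\mathcal V(\Gamma)$ with probability $1-o(1)$. On the remaining event, replace $V$ by the interior of $U$, which belongs to $\mathcal V(\Gamma)$.

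**The observations.** At a total variation cost of $o(1)$, we may draw the data from $U$ and the boundary points uniformly from the sheets. Each boundary point then chooses a sheet uniformly, independently of the heights.

For distinct patches $P_1,\dots,P_m$, lying on faces $F_1,\dots,F_m$, the probability that the $i$th point lies over $P_i$ for every $i$ is
$$
\mathbb E\,\frac{\prod_iN_{P_i}}{(\sum_PN_P)^m}\ge(1-o(1))\prod_i\frac{M_{F_i}r^{d-1}}{|\zeta|}.
$$
This holds uniformly, because the $N_P$ are independent and bounded, so conditioning on $m$ of them does not affect the law of large numbers.

The products on the right are the corresponding probabilities for the ideal sample. They sum to $1-o(1)$ over tuples of distinct retained patches. Hence the two laws of the patches are $o(1)$ apart in total variation.

Given distinct patches, the positions within them are independent and uniform. The heights are also independent and uniform on $(0,r^2)$. We may therefore take $\Pi$ to move each ideal boundary point $x\in F$ to $x+\xi u_F$, with an independent $\xi$ uniform on $(0,r^2)$. This kernel does not depend on the configuration. Taking $r$ small enough completes the proof. ∎

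### A.8 Proof of Theorem 5.5

**Parameters.** Let $K=\lceil(4d^2+1)\log_2n\rceil$, and take $\sigma_\pm$ from Lemma 5.3. For small constants $c_1,c_2\le1$, to be chosen in that order, put
$$
t=\frac1{\lceil\Gamma/(c_1\varepsilon)\rceil},\qquad\tau=c_2\varepsilon,\qquad\bar m=\frac{\Gamma^d}{\varepsilon^{d-1}\log n}.
$$
The bounds on $\varepsilon$ and $\Gamma$ imply
$$
\bar m\ge\max\Big\{m,\frac{n^{1/4}}{\log n}\Big\},\qquad n^{-2}\le t\le n^{-1/(2d)},\qquad nt^d\le n(\varepsilon_D/\Gamma)^d\le1. \tag{8}
$$

A *level-$\ell$ cube* is a cube of the grid of side $t^\ell$. These grids are nested. Let $\phi=\tau(T_1-\min_\Omega T_1)$, so that $\bar p_{\theta^+}e^{-\phi}$ is a constant multiple of $\bar p_{\theta^-}$.

Let $\phi_\ell$ equal the infimum of $\phi$ on each level-$\ell$ cube. Then $\phi_0=0$ and $0\le\phi-\phi_\ell\le C\tau t^\ell$. For a cube $Q$ of level $\ell\in\{1,\dots,2d\}$, define
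$$
\delta_Q=1-e^{-(\phi_\ell-\phi_{\ell-1})}\big|_Q\in[0,C\tau t^{\ell-1}],\qquad\pi_Q=\frac{\delta_Q}{1+\delta_Q|\sigma_-|}.
$$

**Random configurations.** Give each cube of levels $1,\dots,2d$ an independent mark $M_Q$. A mark *of sign $\pm$* has law
$$
\pi_Q\sigma_\pm+(1-\pi_Q|\sigma_\pm|)\Delta .
$$
Call $Q$ a *hole* if $M_Q>0$. Let $U$ be $\Omega$ with all holes removed, and let
$$
\zeta=\frac\Gamma{4d}\,\mathcal H|_{\partial\Omega}+\sum_QM_Q\,\mathcal H|_{\partial Q}.
$$
Every face that separates $U$ from its complement has multiplicity at least one. The first term of $\zeta$ has mass $\Gamma/2$. For any choice of signs, the expected mass of the second is at most
$$
C\sum_{\ell=1}^{2d}t^{-\ell d}\cdot\tau t^{\ell-1}\cdot t^{\ell(d-1)}\le\frac{C\tau}t\le\frac\Gamma8,
$$
once $c_2$ is small relative to $c_1$.

The summands of this mass are independent and bounded by $2dK^2t=o(1)$. By Chebyshev's inequality, the mass is at most $\Gamma/4$ with probability $1-o(1)$. On that event $|\Omega\setminus U|\le t\Gamma/4\le\varepsilon/2$, and $(U,\zeta)$ is a configuration on the finest grid.

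**Poisson experiments.** Let $n'=C'n$ for a large constant $C'$, and let $m'=4\bar m/\Gamma$. For $0\le\ell\le2d$, define the experiment $\mathcal E_\ell$ as follows. Marks have sign $-$ at levels up to $\ell$, and sign $+$ at the other levels. Given the marks, we observe two independent Poisson processes with intensities
$$
n'\,\bar p_{\theta^+}e^{-\phi_\ell}\mathbf 1_U\,dx\qquad\text{and}\qquad m'\zeta .
$$

To compare $\mathcal E_{\ell-1}$ with $\mathcal E_\ell$, reveal the marks at all levels other than $\ell$. These have the same law in both experiments. Also reveal which summand of $\zeta$ produced each boundary point. Revealing information cannot decrease total variation.

Conditionally on those marks, a sufficient statistic is the family of pairs $(N_Q,N_Q')$ over level-$\ell$ cubes. Here $N_Q$ counts data points in $Q$, and $N_Q'$ counts boundary points produced by $Q$. Indeed, given these counts, the locations have the same law in both experiments. The pairs are independent across cubes.

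Let $U'$ be $\Omega$ with the holes of the other levels removed, and put
$$
\lambda_Q=n'\int_{Q\cap U'}\bar p_{\theta^+}e^{-\phi_{\ell-1}}\le Cnt^{\ell d}\le C,\qquad b=2d\,m't^{\ell(d-1)}\le\frac{8d\,c_1^{d-1}}{\log n}.
$$
Choose $c_1$ so that $b\le1/(4eK)$. Dropping the subscript $Q$, the laws of $(N_Q,N_Q')$ in $\mathcal E_{\ell-1}$ and $\mathcal E_\ell$ are, respectively,
$$
\begin{aligned}
P_+&=(1-\pi|\sigma_+|)\,\mathrm{Poi}(\lambda)\otimes\Delta+\pi\,\Delta\otimes G_+,\\
P_-&=(1-\pi|\sigma_-|)\,\mathrm{Poi}((1-\delta)\lambda)\otimes\Delta+\pi\,\Delta\otimes G_- .
\end{aligned}
$$

**The boundary counts.** By Lemma 5.3, replacing $G_+$ with $\Delta+G_-$ changes $P_+$ by at most $C_02^{-K}$ in total variation. Since $|\sigma_+|=1+|\sigma_-|$ and $\pi=\delta(1-\pi|\sigma_-|)$, the resulting law is
$$
P_\circ=(1-\pi|\sigma_-|)\big[(1-\delta)\mathrm{Poi}(\lambda)+\delta\Delta\big]\otimes\Delta+\pi\,\Delta\otimes G_- .
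$$
By (8), a level has at most $n^{4d^2}$ cubes. The total cost of these replacements is therefore $O(1/n)$.

**The data counts.** Assume $\lambda>0$, since otherwise $P_\circ=P_-$. Put $\lambda_0=(1-\delta)\lambda$. The bracket in $P_\circ$ is the mixture $\mathbb E\,\mathrm{Poi}(\lambda_0+\xi)$, where $\xi=\delta\lambda$ with probability $1-\delta$ and $\xi=-\lambda_0$ otherwise. As $\delta\le1/2$,
$$
\mathbb E\xi=0,\qquad\mathbb E\xi^2=\delta\lambda\lambda_0,\qquad|\xi|\le\lambda_0 .
$$
Let $\xi'$ be an independent copy of $\xi$. By joint convexity of the Kullback–Leibler divergence,
$$
\mathrm{KL}(P_\circ\|P_-)\le\chi^2\big(\mathbb E\,\mathrm{Poi}(\lambda_0+\xi)\,\big\|\,\mathrm{Poi}(\lambda_0)\big)=\mathbb Ee^{\xi\xi'/\lambda_0}-1\le\tfrac12e^\lambda\delta^2\lambda^2 .
$$
The sum over level-$\ell$ cubes is at most $Cn^2\tau^2t^d\le C(\varepsilon/\varepsilon_D)^{d+2}$. Pinsker's inequality and a sum over the $2d$ levels give
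$$
\mathrm{TV}(\mathcal E_0,\mathcal E_{2d})\le C(\varepsilon/\varepsilon_D)^{(d+2)/2}+O(1/n).
$$

**Return to the original model.** Replace $\phi_{2d}$ by $\phi$ in $\mathcal E_{2d}$. The total variation cost is at most the $L^1$ distance between the intensities, which is $O(n\tau t^{2d})=o(1)$ by (8). The two data intensities are now proportional to $\bar p_{\theta^+}\mathbf 1_U$ and $\bar p_{\theta^-}\mathbf 1_U$.

Condition both laws of the marks on the event $|\zeta|\le3\Gamma/4$, at cost $o(1)$. For $C'$ large, the two processes then have mean sizes at least $2n$ and $2\bar m$. With probability $1-o(1)$, they contain at least $n$ and $m$ points. Choosing that many points at random produces the ideal sample.

There are finitely many possible configurations. Lemma 5.4 with $\iota=1/(2n)$ therefore gives the domains $V^\pm$. Applying the common kernel $\Pi$ cannot increase total variation, which proves the theorem. ∎

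### A.9 Proof of Theorem 5.6

The upper bound follows from Theorems 5.1 and 5.2, since $\varepsilon_D\le n^{-1/(2d)}$.

For the lower bound, first take $V=(0,1)^d$. The law of the boundary points does not depend on $\theta$. Two parameters at distance $c/\sqrt n$ give data laws with Kullback–Leibler divergence $O(c^2)$. Le Cam's two-point inequality gives $R\gtrsim n^{-1/2}$.

Next take $\varepsilon=c\min\{\varepsilon_D,\varepsilon_B\}$, with $c$ small. If $\varepsilon<1/n$, the previous bound suffices. Otherwise Theorem 5.5 gives $\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le1/2$. Under one of these two laws, any estimator has error at least $c_2\varepsilon/2$ with probability at least $1/4$. Hence $R\gtrsim\varepsilon$. ∎

### A.10 Proof of Theorem 5.7

The stated condition is equivalent to $\sqrt n\,\varepsilon_B\to0$. Its sufficiency follows from Theorem 5.1.

For necessity, suppose that $\varepsilon_B\ge z_0/\sqrt n$ along a subsequence, with $0<z_0\le1$. Fix $z\in(0,z_0]$, and apply Theorem 5.5 with $\varepsilon=z/\sqrt n$. Since $\varepsilon_D\ge n^{-1/2}$ and $d\ge2$,
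$$
\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le Cz^2+o(1).
$$

Consider any sequence with $\theta^\star_n\to\theta^-$ and $|V_n|\to1$. By Theorem 5.1, $\tilde\beta$ is interior to $\mathcal B$ with probability tending to one. Taylor expansion of $\nabla L_V(\tilde\beta)=0$ then gives
$$
\tilde\beta-\beta^\star=(\mathbb E_qSS^\top)^{-1}(P_n-\mathbb E_q)S+O_P(1/n).
$$
By the Lindeberg theorem, the first coordinate of $\sqrt n(\tilde\theta-\theta_n^\star)$ converges in law to $N(0,v^2)$. Here $v>0$ depends only on $\theta^-$ and the model. Since the sequence was arbitrary, the convergence is uniform over the possible values of $V^\pm$.

If $\sqrt n(\hat\theta-\tilde\theta)\to0$ uniformly in probability, it follows that
$$
\mathbb P^-(\hat\theta_1\le\theta_1^-)\to\tfrac12,\qquad\mathbb P^+(\hat\theta_1\le\theta_1^-)\to\Phi(-c_2z/v),
$$
where $\Phi$ is the standard normal distribution function. Thus $\frac12-\Phi(-c_2z/v)\le Cz^2$ for all small $z$. The left side is of order $z$, a contradiction. ∎

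### A.11 Proof of Proposition 5.8

Let $t$ be the largest reciprocal of an integer with $t\le\min\{n^{-1/d},(\Gamma/m)^a\}$. From each cube of the grid of side $t$, independently remove the concentric closed cube of side $t/2$ with probability $\pi=c\Gamma t\le1/2$. For $c$ small, Chernoff bounds show that the resulting domain lies in $\mathcal V(\Gamma)$ and has surface area at least $c'\Gamma$, except with probability $O(e^{-c''/t})$.

Give the estimator two Poisson processes, with intensities $Ct^{-d}\bar p_{\theta^\star}\mathbf 1_V$ and $Ct^{1-d}\mathcal H|_{\partial V}$. For $C$ large, they contain at least $n$ and $m$ points, except with probability $O(e^{-c''/t})$. The original sample can then be drawn from them.

The observations outside a given small cube are independent of whether it was removed. Under either possibility, the closed small cube contains no point of either process with probability bounded below. Any estimator therefore misclassifies each point of that cube with probability $\gtrsim\pi$.

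Integrating over the small cubes gives an expected error $\gtrsim\Gamma t$. The exceptional probabilities are negligible in comparison, which proves the claim. ∎
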